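# Hazy Beliefs in Infinite Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foster and Young showed that in finite games a little randomness in beliefs reconciles exact optimization with good prediction. With a continuum of actions, and prediction measured in total variation, no amount of randomness does so in every game. Fix any measurable learning process in which two players know only their own payoffs and choose myopic best replies. Uniformly close to any continuous game on the unit square there is an infinitely differentiable game in which their expected prediction errors sum to at least 1 in every period. The constant is sharp, and "infinitely differentiable" cannot be replaced by "real-analytic." If prediction is measured in the weak topology, then suitable hazy beliefs, formed without reference to payoffs, predict well and lead almost surely to the set of Nash equilibria in every game with compact metric action sets and continuous payoffs. However, no best-reply process with payoff-independent beliefs settles on a single equilibrium in all these games.

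---

Does it matter for learning that a game has only finitely many actions? Foster and Young (1996) show that players who best reply to deterministic, payoff-independent beliefs almost never learn to predict a mixed equilibrium. They trace the difficulty to a shortage of information, since a finite game has only countably many finite histories. Their remedy is to make beliefs *hazy*, that is, slightly random. Their prospecting rule uses exact best replies, predicts well, and approaches the Nash equilibria in probability in every finite game.

Later work obtains Nash or approximate Nash behavior in finite games through hypothesis testing (Foster and Young, 2003), finite-memory search (Hart and Mas-Colell, 2006), and calibration (Kakade and Foster, 2008; Foster and Hart, 2018). Germano and Lugosi (2007) obtain almost sure convergence in generic finite games, with players who do not best reply to beliefs. For infinite action sets, the results known to us concern correlated equilibrium (Stoltz and Lugosi, 2007) or special classes such as zero-sum games (Danskin, 1981).

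One might expect a continuum of actions to make learning easier, because a single action can now carry a full description of a player's payoffs. On the other hand, "good prediction" now has two meanings. A forecast may approach the truth in total variation, as in the merging theorems of Blackwell and Dubins (1962) and Kalai and Lehrer (1993), or only in the weak topology. In finite games the two agree.

In the first part of the paper we show that, under the first meaning, the conflict between rationality and prediction returns and haze does not remove it. Beliefs may be random, may depend on one's own payoffs, and may use a public randomizing device. Even so, every process fails in some smooth games, and it fails in every period. We also show that players with payoff-independent beliefs cannot always settle on one equilibrium.

In the second part we show what survives. Under the second meaning, Foster and Young's positive conclusion extends to all games with compact metric action sets and continuous payoffs, and it holds almost surely. Under the first meaning it extends to real-analytic games on the unit square, provided that beliefs may depend on one's own payoffs.

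## 2. An impossibility theorem for hazy beliefs

A *continuous game* has $n$ players, compact metric action sets $X_i$, and continuous payoff functions $u_i$ on $X=\prod X_i$. Let $\Delta_i$ be the set of Borel probability measures on $X_i$, and put $\Delta=\prod\Delta_i$ and $\Delta_{-i}=\prod_{j\ne i}\Delta_j$. Every continuous game has a Nash equilibrium in $\Delta$ (Glicksberg, 1952). *Smooth* means infinitely differentiable.

The game is repeated, and all actions are observed. Randomness comes from a family $s$ of independent uniform variables: a public draw $s^0$, and a private draw $s_i^t$ for each player and period. A *learning process* specifies player $i$'s belief $p^t_{-i}\in\Delta_{-i}$ and action $x_i^t\in X_i$ as Borel functions of $u_i$, the history of actions before $t$, and $s^0,s_i^1,\dots,s_i^t$. These functions may be tailored to the action sets and to any prior over games.

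Let $\mathcal F^{t-1}$ be generated by the draws made before period $t$, including $s^0$. The *strategy* $q_i^t$ is the distribution of $x_i^t$ given $\mathcal F^{t-1}$. We use two of Foster and Young's conditions.

- The process is *rational* if, with probability one, each $x_i^t$ is a best reply to $p_{-i}^t$ in the one-shot game.
- It is *independent* if the functions that give the beliefs do not depend on payoffs.

The *strong error* of player $i$ is
$$e_i^t=\max_{j\ne i}\ \sup_{A\subseteq X_j\text{ Borel}}\big|(p^t_{-i})_j(A)-q_j^t(A)\big|\in[0,1].$$
The *weak error* is defined in the same way, using the Kantorovich distance $d$. We scale each $X_i$ to have diameter at most 1. Then $d$ metrizes weak convergence and is at most the total variation distance.

**PROPOSITION 1.** *Let $u^0$ be a continuous two-person game with $X_1=X_2=[0,1]$, and let $\varepsilon>0$. For every rational learning process there is a smooth game, uniformly within $\varepsilon$ of $u^0$, in which with probability one*
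$$E[\,e_1^t+e_2^t\mid\mathcal F^{t-1}]\ge1\qquad\text{for all }t.\tag{1}$$

For independent processes, a single prior defeats them all.

**PROPOSITION 2.** *Given $u^0$ and $\varepsilon$ as above, there is a distribution $\mu$ on smooth games uniformly within $\varepsilon$ of $u^0$, all having the same $u_2$, such that every rational, independent process satisfies (1) with probability one in $\mu$-almost every game.*

**COROLLARY.** *In a game where (1) holds, with probability one*
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\big[(e_1^t)^2+(e_2^t)^2\big]\ge\frac12 .$$

The corollary follows from the strong law for bounded martingale differences and the Cauchy–Schwarz inequality. The constant in (1) cannot be raised. If player 1 never changes her belief or action, and player 2 expects her to repeat her last action, then $e_1^t+e_2^t\le1$ from period 2 on. In these games, therefore, learning does no better than having one player stop trying.

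The proofs use a guessing game in which a private cost confines one player to a thin set of actions. Both players can predict well only if her opponent spreads probability continuously over that set. The main step is to choose the set so that she cannot use her actions to tell him where it is.

**The guessing game.** Player 1, the *hider*, chooses a sequence $\xi$ in $\Xi=\prod_{m\ge1}\{0,\dots,m\}$. Player 2, the *seeker*, chooses a rule $g$ that assigns to every word $\xi_1\dots\xi_{m-1}$ a guess in $\{0,\dots,m\}$. Let $\Gamma$ be the set of such rules. In the product topology, both $\Xi$ and $\Gamma$ are Cantor spaces. Put $I_m(\xi,g)=1$ if $g$ guesses $\xi_m$ correctly, and $I_m(\xi,g)=0$ otherwise. We say that $g$ *catches* $\xi$ if $I_m(\xi,g)=1$ for all large $m$.

Fix positive weights with $\sum_{l>m}w_l\le w_m/m$, and a nonempty closed set $K\subseteq\Xi$. The seeker receives $\sum_m w_mI_m$, and the hider loses $\sum_m w_m(I_m+c_m)$. The cost $c_m$ depends only on $\xi_1\dots\xi_m$. It lies in $[0,1/m]$ if this word begins some member of $K$, and it equals 3 otherwise.

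Call $K$ *bushy* if, for every $\xi\in K$ and every $j$, there are arbitrarily large $m$ such that at least $j$ different digits follow $\xi_1\dots\xi_{m-1}$ in members of $K$.

**LEMMA 1.** *(i) If $g$ is a best reply to a belief $\nu$ on $\Xi$, then $g$ catches every atom of $\nu$. (ii) If $K$ is bushy and $\xi$ is a best reply to a belief $p$ on $\Gamma$, then $\xi\in K$ and $p\{g: g\text{ catches }\xi\}=0$.*

PROOF. (i) The seeker's expected payoff is a sum over words, so after each word of positive probability he guesses a most likely next digit. If $\nu\{\xi\}>0$, the conditional probability of $\xi_m$ given $\xi_1\dots\xi_{m-1}$ tends to 1. Hence $g$ catches $\xi$.

(ii) Suppose that $\xi\notin K$, and let $m$ be the first index at which $c_m=3$. Choose $\xi'\in K$ with the same first $m-1$ digits. For each $l\ge m$, the $l$th term of the loss is at least $3w_l$ under $\xi$ and at most $2w_l$ under $\xi'$. So $\xi$ is not a best reply.

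Thus $\xi\in K$. Suppose that $j$ digits are available after $\xi_1\dots\xi_{m-1}$. One of them is guessed with $p$-probability at most $1/j$. Comparing $\xi$ with a member of $K$ that continues with this digit gives
$$w_m\,p\{g: I_m(\xi,g)=1\}\le w_m\Big(\frac1j+\frac1m\Big)+2\sum_{l>m}w_l\le w_m\Big(\frac1j+\frac3m\Big).$$
Since $K$ is bushy, $\liminf_m p\{g:I_m(\xi,g)=1\}=0$. Fatou's lemma completes the proof. ∎

In the next lemma, think of $\nu_n(z,s)$ as the seeker's belief after he has seen the actions $z$. It is essential that the exceptional set of $s$ does not depend on $z$, because the hider may choose her actions in the light of the random draws.

**LEMMA 2.** *Let $(S,P)$ be a standard probability space, and let $\nu_n$, $n=1,2,\dots$, be Borel maps from $\Xi^{t_n}\times S$ to the probability measures on $\Xi$. There is a bushy set $K$ such that, for almost every $s$, the following holds: for all $n$ and all $z\in K^{t_n}$, the nonatomic part of $\nu_n(z,s)$ gives $K$ measure zero.*

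PROOF. Add to the list all maps obtained by identifying arguments. It then suffices to treat tuples $z$ with distinct entries. Give $\Xi^{t_n}\times S$ the measure $\lambda^{t_n}\times P$, where under $\lambda$ the digits are independent and uniform.

*Step 1: the exceptional sets.* Let $M_m(\nu)$ be the largest mass that the nonatomic part of $\nu$ gives to a cylinder of length $m$. This is a Borel function of $\nu$, since the nonatomic part is (Dubins and Freedman, 1964). It decreases to zero as $m\to\infty$, for otherwise König's lemma would produce an atom.

We can therefore choose $m_j$ so that, for each $n\le j$, the inequality
$$M_{m_j}(\nu_n(z,s))\le\frac1{j\cdot j!}\tag{2}$$
fails on a set of measure at most $2^{-j}$. Let $E_n$ be the set of $(z,s)$ at which (2) fails for infinitely many $j$. By the Borel–Cantelli lemma, $E_n$ is null.

Call a product of $t_n$ cylinders and a measurable subset of $S$ a *box*. Since $E_n$ is null, there is a sequence of boxes of total measure at most $2^{-n}$ that covers each of its points infinitely often. List the boxes for all $n$ in one sequence $R_1,R_2,\dots$. Choose $k_1<k_2<\cdots$ so that the boxes $R_k$ with $k>k_j$ have total measure at most $2^{-j}(j!)^{-j}$. Then choose $0=\ell_0<\ell_1<\cdots$ so that, for $j\ge1$, $\ell_j$ exceeds $j$, $m_j$, and the lengths of all cylinders in $R_1,\dots,R_{k_{j+1}}$.

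*Step 2: a random bushy set.* An *address* is a sequence $a=(a_1,a_2,\dots)$ with $a_j\in\{1,\dots,j\}$. For each $j$, each prefix $a_1\dots a_{j-1}$, and each $m$ with $\ell_{j-1}<m\le\ell_j$, draw an independent uniform digit $r(m;a_1\dots a_{j-1})\in\{0,\dots,m\}$. Define $\xi(a)\in\Xi$ by
$$\xi(a)_m=\begin{cases}r(m;a_1\dots a_{j-1}),&\ell_{j-1}<m<\ell_j,\\ r(m;a_1\dots a_{j-1})+a_j\pmod{m+1},&m=\ell_j.\end{cases}\tag{3}$$
This map is continuous and one-to-one. Its range $K$ is closed and bushy, and it meets at most $j!$ cylinders of length $m_j$.

If $(z,s)\notin E_n$, then by (2) the nonatomic part of $\nu_n(z,s)$ gives $K$ mass at most $1/j$ for all large $j$, and hence mass zero.

*Step 3: the set avoids the exceptions.* Fix $n$, write $t=t_n$, and fix an integer $i$. Call a $t$-tuple of addresses *separated* if their prefixes of length $i$ are distinct. For a given separated tuple, let $z$ be the corresponding tuple of sequences. Its digits beyond position $\ell_i$ are uniform, independent of each other, and independent of the earlier digits. So the law of $z$ has density at most $D=((\ell_i+1)!)^t$ with respect to $\lambda^t$.

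Consider those boxes $R_k$ in the cover of $E_n$ that have $k_j<k\le k_{j+1}$. Given $r$ and $s$, membership of $(z,s)$ in these boxes depends only on the first $j-1$ entries of the addresses. This leaves at most $(j!)^t$ cases. Hence the probability, over $r$ and $s$, that some separated tuple falls in one of these boxes is at most
$$D\,(j!)^t\,2^{-j}(j!)^{-j}.$$
This is summable in $j$. Almost surely, therefore, the separated tuples meet only finitely many boxes in the cover of $E_n$, and so none of them lies in $E_n$.

Every tuple of distinct addresses is separated for some $i$. Taking a union over $i$ and $n$ and applying Fubini's theorem, we obtain a value of $r$ that works for almost every $s$. ∎

We next move the game to the unit interval. Let $C\subseteq[0,1]$ be a closed set containing 0 and 1. Fix a smooth function $\sigma:[0,1]\to[0,1]$ that equals 0 near 0 and equals 1 near 1. For $x\in C$ put $\kappa_x=\delta_x$. For $x$ in a gap $(x',x'')$ of $C$, let $\kappa_x$ put mass $\sigma\big(\frac{x-x'}{x''-x'}\big)$ on $x''$ and the rest on $x'$. The *extension* of a function on $C$ is its integral against $\kappa_x$, and functions on $C\times C$ are extended in each variable. Finally, let $\beta\ge0$ be a smooth function whose zero set is exactly $C$. It can be taken as small as we like.

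**LEMMA 3.** *(i) The extension of a locally constant function is smooth. (ii) Let $U_i$ be a continuous payoff function on $C\times C$, and let $u_i$ be its extension minus $\beta(x_i)$. The best replies to $p$ under $u_i$ are exactly the best replies to $\bar p=\int\kappa_x\,p(dx)$ under $U_i$. Moreover, $p(A)\le\bar p(A)$ for Borel sets $A\subseteq C$.*

PROOF. A locally constant function on $C$ takes equal values at points closer than some $\delta>0$. Its extension therefore varies only inside the finitely many gaps of length at least $\delta$, where it is a smooth step. A locally constant function on $C\times C$ is a finite sum of products of such functions. This proves (i). For (ii), an action in a gap is strictly worse than a mixture of the gap's endpoints, while an action $x\in C$ earns $U_i(x,\bar p)$. The last claim holds because $\kappa_x=\delta_x$ on $C$. ∎

**Proof of Proposition 1.** Let $C$ be a Cantor set that contains 0 and 1 and has all gaps shorter than $\delta$. Partition it into finitely many nonempty clopen pieces $C_b$ of diameter less than $\delta$, and pick a point $y_b$ in each. Identify each piece homeomorphically with $\Xi$ for player 1 and with $\Gamma$ for player 2. Actions in $C$ then have the form $(b,\xi)$ and $(b',g)$, and we call $b$ and $b'$ their *labels*.

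Let $U_i$ be $u_i^0(y_b,y_{b'})$ plus $i$'s payoff in the guessing game, and let $u_i$ be as in Lemma 3. Each $I_m$ is locally constant. Each $c_m$ is a combination, with coefficients in $[0,3]$, of finitely many fixed locally constant functions. So we can choose the weights $w_m$ once and for all so that $u$ is smooth for every choice of $K$ and of the costs. If $\delta$, $\beta$ and $\sum w_m$ are small, then $u$ is within $\varepsilon$ of $u^0$. Note that $u_2$ depends neither on $K$ nor on the costs.

Under a rational process, all actions lie in $C$. Let $\xi^t$ and $g^t$ be their guessing components, and let $\nu^t$ be the marginal on $\Xi$ of the seeker's belief $\bar p^{\,t}_{-2}$. Since $U_i$ is additive, $g^t$ is a best reply to $\nu^t$ in the guessing game. Likewise $\xi^t$ is a best reply to the marginal of $\bar p^{\,t}_{-1}$ on $\Gamma$.

We claim that (1) holds whenever $K$ is bushy and
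$$\text{almost surely, for all }t,\text{ the nonatomic part of }\nu^t\text{ gives }K\text{ measure zero.}\tag{4}$$
Indeed, by Lemma 1(i), the set of $\xi\in K$ not caught by $g^t$ contains no atom of $\nu^t$. By (4) it is $\nu^t$-null. By Lemma 3, the seeker assigns probability zero to the corresponding actions. The hider always plays in $K$, so
$$e_2^t\ge q_1^t\{(b,\xi): g^t\text{ does not catch }\xi\}.$$
In the same way, Lemma 1(ii) gives
$$e_1^t\ge q_2^t\{(b',g): g\text{ catches }\xi^t\}.$$
Given $\mathcal F^{t-1}$, the expectations of the two right-hand sides are the probabilities of complementary events under $q_1^t\times q_2^t$. This proves the claim.

It remains to arrange (4). Substitute the seeker's rule for his own earlier actions. Since $u_2$ is fixed, his belief becomes a Borel function of $s$ and the hider's earlier actions, and this function does not depend on $K$. For each $t$ and each sequence of the hider's labels, we thus obtain a Borel map $(\xi^1,\dots,\xi^{t-1},s)\mapsto\nu^t$. Apply Lemma 2 to these countably many maps, and take the costs to be zero on the resulting set $K$. Every $\xi^t$ lies in $K$, so (4) holds. ∎

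The argument uses nothing about the hider except her rationality. She may know the whole game, the seeker's rule, and all of his random draws.

**Proof of Proposition 2.** Use the same games, with $K$ given by (3) for $\ell_j=2j$. On $K$, let $c_m=0$ for odd $m$, and let $c_{2j}=\tau(a_1\dots a_j)$ be uniform on $[0,1/(2j)]$. Take all the variables $r$ and $\tau$ to be independent. This defines $\mu$. Fix a rational, independent process. By Fubini's theorem, it suffices to prove (4) with probability taken over $(r,\tau,s)$.

Fix a period $t$ and an address prefix $v$ of length $j$. A *script* prescribes, for each period before $t$, a label and an address prefix of length $j$. There are finitely many scripts. In *scripted play*, both players form beliefs by their usual rules, and the seeker acts as usual. The hider uses the prescribed label, together with the lexicographically first of her best addresses among those with the prescribed prefix.

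Because the process is independent, scripted play does not depend on $\tau(v)$. If the script never prescribes $v$, it also does not depend on the digits $r(m;\cdot)$ attached to $v$ and its extensions.

We first show by induction on $t$ that $\xi^t$ is almost surely the hider's only best reply in the guessing game. If this is so before period $t$, then actual play before $t$ coincides with some scripted play. For each script, consider her belief in period $t$. Her least loss among addresses with prefix $v$ is $w_{2j}\tau(v)$ plus a quantity that does not depend on $\tau(v)$. Her least loss among the other addresses does not depend on $\tau(v)$. The two are therefore equal with probability zero. Two distinct best replies would produce such an equality for some $v$, so the induction is complete.

Now take a script that never prescribes $v$, and let $K_v$ be the part of $K$ with prefix $v$. Condition on everything except the digits attached to $v$ and its extensions. This fixes the seeker's scripted belief $\nu$ in period $t$. A given sequence belongs to $K_v$ with conditional probability zero, because it must match a fresh uniform digit at every odd position beyond $2j$. Hence $\nu(K_v)=0$ almost surely.

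Every point of $K$ other than $\xi^1,\dots,\xi^{t-1}$ has a prefix that actual play has avoided, and there are countably many prefixes. Thus $\nu^t(K\setminus\{\xi^1,\dots,\xi^{t-1}\})=0$ almost surely, which gives (4). ∎

The closest earlier results are Proposition 1 of Foster and Young (1996) and the theorem of Foster and Young (2001). Both concern finite games and deterministic beliefs, and both rest on the fact that a player is almost never exactly indifferent. The obstruction here is different and survives randomization. The hider's behavior in Lemma 1 is a form of the diagonal argument used by Oakes (1985) and Nachbar (1997). Steps 2 and 3 of Lemma 2 follow the idea, due to Eggleston (1954) and Mycielski (1967), of building a perfect set whose products avoid a given null set.

## 3. A second obstacle: settling on one equilibrium

Suppose that we give up strong prediction and ask only that strategies converge weakly to an equilibrium. For independent processes this too is impossible in general, even when one player has just two actions.

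Let $X_1=[0,1]$ and $X_2=\{-1,1\}$, and consider the games
$$u_1(x,y)=-y\,a(x)-c(x),\qquad u_2(x,y)=y\,a(x).\tag{5}$$
Each of them has the same best replies as a zero-sum game.

**PROPOSITION 3.** *There is a smooth function $a$ with the following property. Suppose that a rational, independent process approaches the set of Nash equilibria in probability in (5) for every smooth $c$. Then for some smooth $c$ there are dates $T_1<T_2<\cdots$ such that, with probability one, $q_1^{T_k}$ converges weakly to $\delta_0$ along odd $k$ and to $\delta_1$ along even $k$. The same holds for the empirical distribution of player 1's first $T_k$ actions.*

Hence no rational, independent process converges to a single equilibrium in all these games, even in probability. Moon (2026) finds wandering within the equilibrium set for fictitious play in finite zero-sum games. Proposition 3 applies to every payoff-independent way of forming beliefs.

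PROOF. Choose distinct points $x_k^+,x_k^-\in(0,1)$, lying within $2^{-k}$ of 0 for odd $k$ and within $2^{-k}$ of 1 for even $k$. Call them *pair $k$*. Let $C$ consist of all the pairs together with 0 and 1. Each $x_k^\pm$ is isolated in $C$, so its indicator has a smooth extension $\psi_k^\pm$. Choose $\alpha_k$ strictly decreasing to zero, so fast that both series $\sum\alpha_k\psi_k^\pm$ converge absolutely in every $C^r$ norm. Put $a=\sum\alpha_k(\psi_k^+-\psi_k^-)$.

Summarize player 1's belief by the mean $\theta$ of $y$. There are countably many finite histories in which her actions lie in $C$. After each of them, $\theta$ is a function of $s$ alone. Let $\Theta$ be the countable set of values that these functions take with positive probability, and fix $\theta^*\in(-1,1)\setminus\Theta$.

We shall choose numbers $1>\rho_1>\rho_2>\cdots$ decreasing to zero, with $\theta^*\pm\rho_k\notin\Theta$. Put $\rho_0=\infty$. Let $G$ be the game with
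$$c=-\theta^*a+\sum_k\gamma_k(\psi_k^++\psi_k^-)+\beta,\qquad \gamma_k=\sum_{j\ge k}(\alpha_j-\alpha_{j+1})\rho_j\le\alpha_k .$$
This $c$ is smooth, and as in Lemma 3 all best replies lie in $C$. The actions 0 and 1 give loss zero. Writing $z=|\theta-\theta^*|$, the better member of pair $k$ gives loss $L_k=\gamma_k-\alpha_kz$. We have $L_k\to0$ and
$$L_k-L_{k+1}=(\alpha_k-\alpha_{k+1})(\rho_k-z).$$
So if $\rho_k<z<\rho_{k-1}$, the unique best reply is the member of pair $k$ whose sign is opposite to that of $\theta-\theta^*$.

Suppose that $\rho_1,\dots,\rho_{k-1}$ have been chosen. Define $G_k$ by the same formula with $\rho_j=0$ for $j\ge k$, and add to the cost the extension of the indicator of the points of $C$ outside the first $k$ pairs. In $G_k$, best replies are as above for $z>\rho_{k-1}$, and they lie in pair $k$ for $z<\rho_{k-1}$.

An equilibrium of $G_k$ cannot have $\theta>\theta^*$, since player 1 would then choose $a(x)<0$ and player 2 would choose $y=-1$. Similarly it cannot have $\theta<\theta^*$. So in equilibrium player 1 uses only pair $k$. This pair is isolated in $C$, so by hypothesis the probability that she plays in pair $k$ tends to 1.

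Choose $T_k>T_{k-1}$ so that, in $G_k$, the following two quantities are at most $2^{-k}$:

- the probability that she plays outside pair $k$ at date $T_k$;
- the expected fraction of the first $T_k$ periods in which she does so.

Since $\theta^*\notin\Theta$, we can then choose $\rho_k$ so small that in $G_k$, with probability at least $1-2^{-k}$, we have $z>\rho_k$ in all of the first $T_k$ periods.

This defines $G$. Run $G$ and $G_k$ with the same draws. Player 2's payoff is the same in both. Player 1 has the same unique best reply in both whenever $z>\rho_k$, except for the null event that $z$ equals some $\rho_j$. So the two paths agree through date $T_k$ with probability at least $1-2^{-k}$. In $G$, the two quantities above are therefore at most $2^{1-k}$.

These bounds are summable. Hence, almost surely, the mass placed on pair $k$ by $q_1^{T_k}$ and by the empirical distribution tends to 1. ∎

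## 4. Probing for equilibrium

We now turn to what hazy beliefs can achieve.

**THEOREM 1.** *For any compact metric action sets $X_1,\dots,X_n$ there is a rational, independent learning process with the following property. In every continuous game on these sets, with probability one, all weak errors tend to zero and the distance from $q^t$ to the set of Nash equilibria tends to zero.*

If the equilibrium is unique, beliefs and strategies therefore converge to it almost surely. In finite games, weak and strong errors are equivalent, so the theorem strengthens Foster and Young's convergence in probability to almost sure convergence. Unlike prospectors, however, these players follow a common rule on a common clock and break ties deterministically.

Prospecting returns to wide-area search whenever a test fails. Our players instead test one new belief at a time, with small probability, at a place where it is already nearly correct. The haze is a random rounding of a common forecast, as in Kakade and Foster (2008). The use of finer and finer grids within one fixed point problem comes from Eaves (1972).

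All choices below can be made measurably, because a correspondence from a Polish space to a compact metric space with nonempty values and closed graph has a Borel selection (Kuratowski and Ryll-Nardzewski, 1965). In particular, we fix a selection $B_i$ of pure best replies for each player.

Give $\Delta$ the maximum of the distances $d$. For each *level* $k\ge0$, choose a finite set $V_k$ of *sites*. Each site $v\in V_k$ carries a profile $p_v\in\Delta$ and a continuous function $\phi_v\ge0$ on $\Delta$, such that
$$\sum_{v\in V_k}\phi_v=1,\qquad \phi_v(q)>0\ \Rightarrow\ d(q,p_v)\le2^{-k}.$$
This is possible because $\Delta$ is compact. Let $V_0$ consist of one site $v_0$. For real $r\ge0$ and $v\in V_k$, put
$$\pi_v(q,r)=\max(0,\,1-|r-k|)\,\phi_v(q).$$
Summed over the sites of all levels, these weights equal 1.

At any time the players have a finite set $W\ni v_0$ of *tested* sites. For each $v\in W$ they have a *record* $b(v)\in X$ of the apparent best replies to $p_v$.

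**LEMMA 4.** *For any such $W$ and records, and any $\eta\in(0,1)$, there is a pair $(q,r)$ such that*
$$\sum_{v\notin W}\pi_v(q,r)=\eta,\qquad q_i=\sum_{v\in W}\pi_v(q,r)\,\delta_{b_i(v)}+\eta\,\delta_{b_i(v_0)}\quad\text{for all }i.\tag{6}$$

PROOF. Put $b(v)=b(v_0)$ for $v\notin W$. Let $R$ be an integer greater than all levels in $W$, and let $\omega(q,r)$ be the total weight of the untested sites. Then $\omega(q,0)=0$ and $\omega(q,R)=1$. Let $D$ be the set of profiles supported on recorded actions, which is a product of finite-dimensional simplices. Map $D\times[0,R]$ to itself by
$$q_i\mapsto\sum_v\pi_v(q,r)\,\delta_{b_i(v)},\qquad r\mapsto\min\{R,\max\{0,\ r+\eta-\omega(q,r)\}\}.$$
By Brouwer's theorem this map has a fixed point. Since $0<\eta<1$, the fixed point has neither $r=0$ nor $r=R$. Hence $\omega(q,r)=\eta$, and (6) follows. ∎

A similar extra coordinate is used by Solan and Solan (2023) to derive Browder's fixed point theorem from Brouwer's.

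The process is as follows. To *use* a site $v$ means to hold the belief $(p_v)_{-i}$ and play the best reply selected by $B_i$. In period 1 everyone uses $v_0$, and the outcome is recorded as $b(v_0)$. Stage $m=1,2,\dots$ has four steps, with $\eta=1/(m+1)$ and $N=(m+1)^3$.

1. Choose a solution $(q,r)$ of (6) and an untested site $v^*$ with $\pi_{v^*}(q,r)>0$.
2. For $N$ periods, each player independently uses site $v\in W$ with probability $\pi_v(q,r)/(1-\eta)$.
3. For $N$ further periods, each player independently uses $v\in W$ with probability $\pi_v(q,r)$, and uses $v^*$ with probability $\eta$.
4. Let $Q_i$ and $Q_i'$ be the empirical frequencies of $i$'s actions in steps 2 and 3. Record as $b_i(v^*)$ an observed action that maximizes $Q_i'-(1-\eta)Q_i$. Add $v^*$ to $W$.

**Proof of Theorem 1.** The process is rational and independent by construction.

Let $\tilde q_i$ be $i$'s strategy in step 2, and let $x_i^*$ be her selected best reply at $v^*$. Her strategy in step 3 is $(1-\eta)\tilde q_i+\eta\delta_{x_i^*}$, whether or not the earlier records are correct. Both strategies are supported on at most $m+1$ actions. If every frequency differs from its mean by less than $\eta/4$, step 4 records $x_i^*$. By Hoeffding's inequality, the probability of a wrong record in stage $m$ is at most
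$$4n(m+1)e^{-N\eta^2/8}=4n(m+1)e^{-(m+1)/8}.$$
This is summable, so almost surely only finitely many records are wrong.

Let $k_m$ be the level of the site tested in stage $m$. Each site is tested at most once and each level is finite, so $k_m\to\infty$. Every site with positive weight in stage $m$ has level at least $k_m-1$. In all late stages, therefore, the tested sites in use have correct records.

In such a stage, (6) says that $q_i=(1-\eta)\tilde q_i+\eta\delta_{b_i(v_0)}$. Hence each actual strategy is within $\eta$ of $q_i$ in total variation. Every belief that can be drawn is within $2^{1-k_m}$ of $q_{-i}$. So all weak errors are at most $\eta+2^{1-k_m}$, which tends to zero.

Finally, suppose that $q^t\to q^*$ along a subsequence, and let $x$ belong to the support of $q_i^*$. Then $x$ is a limit of points in the supports of the $q_i^t$. These points are best replies to beliefs that converge to $q^*_{-i}$. By continuity, $x$ is a best reply to $q^*_{-i}$. Thus every limit point of $q^t$ is an equilibrium, and the theorem follows from the compactness of $\Delta$. ∎

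We close with a variant that achieves strong prediction. It shows that Proposition 1 does not hold merely because real numbers are hard to guess, and that its games cannot be taken to be analytic.

**THEOREM 2.** *There is a rational learning process for two players with $X_1=X_2=[0,1]$, in which beliefs depend on own payoffs, with the following property. Suppose that each $u_i$ is either real-analytic on a neighborhood of the square, or continuous and quasiconcave in $x_i$. Then with probability one both strong errors tend to zero and $q^t$ approaches the set of Nash equilibria.*

Call an action *playable* if it is a best reply to some belief. Call a player *broad* if her playable actions include a nondegenerate interval. Call her *narrow* if some finite set contains a best reply to every belief.

**LEMMA 5.** *Under the hypotheses of Theorem 2, each player is broad or narrow.*

PROOF. In the quasiconcave case, the best reply correspondence is upper hemicontinuous, has connected values, and is defined on a connected set. Its range is therefore an interval or a point.

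Now let $u(x,y)$ be analytic, where $x$ is the player's own action, and suppose that she is not narrow. Then $u$ depends on $x$, so the set
$$F=\{0,1\}\cup\{x\in[0,1]:\partial_xu(x,y)=0\text{ for all }y\}$$
is finite. Some belief $p$ has no best reply in $F$. The function $u(\cdot,p)$ is analytic and nonconstant, so it has finitely many maximizers. None of them is in $F$, so we can choose $y$ such that $\partial_xu(x,y)\ne0$ at all of them.

Put $p_\tau=(1-\tau)p+\tau\delta_y$. For $\tau$ in a small interval $[0,\tau_0]$, every best reply $x$ to $p_\tau$ is interior, has $\partial_xu(x,y)\ne0$, and satisfies
$$(1-\tau)\,\partial_xu(x,p)+\tau\,\partial_xu(x,y)=0.$$
Such an $x$ solves this equation for at most one $\tau$. So the set of best replies to these beliefs is infinite. It is defined by a first-order formula in analytic functions restricted to compact intervals. Every subset of the line defined in this way is a finite union of points and intervals (van den Dries, 1986). Hence it contains an interval, and the player is broad. ∎

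**Proof of Theorem 2.** A player can take any playable action by adopting a belief that supports it. In the first two periods, each takes her least and then her greatest playable action. If they coincide, she is known to be narrow, with this single action. Otherwise she uses the two actions as a binary alphabet to announce which of the following cases applies.

- If she is narrow, she announces the size of a smallest set $F_i$ that contains a best reply to every belief. She then plays its members in turn. They are playable because $F_i$ is minimal.
- If she is broad but not narrow, she announces an interval of playable actions with rational endpoints. She then plays the point whose relative position in this interval encodes $u_i$, under a fixed Borel injection of the continuous payoff functions into $[0,1]$.
- If she is neither, both use the process of Theorem 1. By Lemma 5, this case does not arise under our hypotheses.

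For a given size or interval, these conditions on $u_i$ are closed, so the choices can be made measurably. The exchange takes finitely many periods. A player who finishes first repeats her last action.

If both have encoded their payoffs, they then play a commonly selected equilibrium with exact beliefs. Otherwise they run the process of Theorem 1, with each narrow player's action set replaced by $F_i$. Best replies and equilibria of this restricted game are best replies and equilibria of the original game. Weak and strong errors about a narrow player are equivalent, because $F_i$ is finite.

It remains to treat the beliefs of a narrow player, say player 2, about an opponent who is not narrow. By minimality, for each $y\in F_2$ there is a belief $p_y$ against which $y$ is strictly better than the other members of $F_2$. When the process tells him to play $y$, let him hold the belief
$$(1-\tau)q_1+\tau p_y$$
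in place of the prescribed one. Here $q$ is the current solution of (6), and $\tau$ is the least number in $[0,1]$ for which $y$ is a best reply. This changes no actions.

The action $y$ is a best reply to the prescribed belief, whose weak distance from $q_1$ tends to zero. So its shortfall against $q_1$ tends to zero, and hence $\tau\to0$. In all late stages his strong error is at most $\tau+\eta$, which tends to zero. ∎

This last process relies on actions being observed with infinite precision, and we offer it only to mark the limit of Proposition 1. We do not know whether an independent process can achieve strong prediction in all analytic games.
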